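# CONVEX SUBDIFFERENTIAL CALCULUS AT COMMON POINTS: A QUALIFICATION CONDITION OF FREDHOLM TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the subdifferential of the sum of two proper lower semicontinuous convex functions on a Banach space can be recovered from exact subgradients of both functions at one and the same nearby point. We prove that this is possible if the cone generated by the difference of the domains is a subspace and an a priori estimate holds up to a compact term. This condition is strictly weaker than the Attouch–Brézis and relative interior conditions. In three cases it is also necessary, even for every pair of functions with the given domains to have a single common point of subdifferentiability: the domains have σ-compact intersection; the domains coincide; or the space is Hilbert and each domain is an operator range or has closed affine hull. The sum rule is proved by a fixed point argument, and the Hilbert space converse rests on the failure of Brouwer's theorem in infinite dimensions.

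**Key words.** sum of convex functions, Fenchel subdifferential, qualification conditions, Brøndsted–Rockafellar theorem, fixed points

**AMS subject classifications.** 46N10, 52A41, 47H10, 90C25

## 1. Introduction

Let $X$ be a real Banach space, and let $\Gamma_0(X)$ be the set of proper lower semicontinuous (lsc) convex functions on $X$. Consider $f,g\in\Gamma_0(X)$ whose domains $C:=\operatorname{dom}f$ and $D:=\operatorname{dom}g$ intersect. We call $y$ a *common point* of $f$ and $g$ if both $\partial f(y)$ and $\partial g(y)$ are nonempty. Our aim is to decide, from $C$ and $D$ alone, whether common points exist and whether they determine the subdifferential of the sum at every $x\in C\cap D$ through the formula

$$
\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{y\in B_\varepsilon(x)}\big\{y^*\in\partial f(y)+\partial g(y)\ \big|\ |\langle y^*,y-x\rangle|\le\varepsilon\big\}.\tag{1}
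$$

Here the closure is in the weak\* topology, and $B_\varepsilon(x)$ consists of those $y$ for which $\|y-x\|$, $|f(y)-f(x)|$, and $|g(y)-g(x)|$ are at most $\varepsilon$.

Our answer involves the linear spaces
$$E_C:=\operatorname{span}(C-C),\qquad E_D:=\operatorname{span}(D-D),\qquad E:=E_C+E_D.$$
They need not be closed, but each carries a complete norm stronger than that of $X$, unique up to equivalence. Our first main result, Theorem 5, states that (1) holds provided that

$$\mathbb R_+(C-D)\text{ is a linear subspace}\tag{2}$$

and that, for $G=E_C$ and for $G=E_D$, there are $\kappa>0$ and a compact seminorm $p$ on $G$ with

$$\|v\|_E\le\kappa\|v\|+p(v)\quad\text{for all }v\in G.\tag{3}$$

Inequality (3) has the form of the a priori estimates of Fredholm theory.

The second main result, Theorem 8, is a strong converse. Suppose that $C\cap D$ is σ-compact, or that $C=D$, or that $X$ is a Hilbert space and each domain is an operator range or has closed affine hull. If (2) or (3) fails, then some pair of functions with domains $C$ and $D$ has *no common point at all*. The first case covers all problems in which the bounded parts of the sublevel sets of $f+g$ are relatively compact. The last covers arbitrary pairs of form domains of nonnegative self-adjoint operators. We do not claim necessity outside these three cases.

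Let us place these results in context. The exact rule

$$\partial(f+g)=\partial f+\partial g\tag{4}$$

holds under the Attouch–Brézis condition [2], which requires $\mathbb R_+(C-D)$ to be a *closed* subspace. Ernst and Théra [8] showed that an interiority condition is, in a suitable sense, necessary for exact calculus in Banach spaces.

The rules that need no qualification all give up some feature of (4). The formula of Hiriart-Urruty and Phelps [12] uses approximate subgradients. The limiting formulas in [1, 15, 17] use exact subgradients, but at two different points, which need not belong to $C\cap D$. Correa, Hantoute, and López [6, Theorem 5] keep both the exact subdifferential and the reference point, and modify the functions instead:

$$\partial(f+g)(x)=\bigcap_L\big[\partial(f+\delta_{L\cap D})(x)+\partial(g+\delta_{L\cap C})(x)\big].\tag{5}$$

Here $L$ runs over the finite-dimensional subspaces containing $x$, and $\delta_A$ is the indicator function of $A$. A related reduction in $\mathbb R^n$ is given in [16]. None of these rules yields a feasible point at which both original functions have subgradients.

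Beyond the Attouch–Brézis condition, the closest result known to us that does yield such points is [7, Theorem 15], recalled in [6, Proposition 2]. It gives $\partial(f+g)(x)=\operatorname{cl}(\partial f(x)+\partial g(x))$ when both domains have closed affine hulls, their relative interiors meet, and the functions are continuous relative to these interiors. This hypothesis and the Attouch–Brézis condition each imply (2) and (3) with $p=0$. With $p\ne0$ the situation changes: $\partial g(x)$ may be empty although $\partial(f+g)(x)$ is not (Example 1). One has to move the point, and we find the new point with a fixed point theorem.

On the negative side, the linear precedent is von Neumann's theorem on unbounded self-adjoint operators whose domains meet only at the origin; see [10].

Section 2 introduces the norms and quotes two results on fixed points. Theorems 5 and 8 are proved in section 3. Section 4 contains consequences and an example.

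## 2. Preliminaries

We write $B_G$ for the closed unit ball of a normed space $G$. Products of dual spaces carry the maximum norm. A *compact seminorm* on a Banach space $G$ is a function $p(v)=\sup_{a\in K}|a(v)|$ with $K\subset G^*$ norm-compact. Equivalently, $p=\|T(\cdot)\|$ for a compact linear operator $T$.

A *domain* is the effective domain of a function in $\Gamma_0(X)$. Throughout, $C$ and $D$ are intersecting domains. After a translation we may assume that $0\in C\cap D$.

A *generator* of $C$ is a closed bounded convex set $C_1$ with $0\in C_1\subset C\subset\mathbb R_+C_1$. If $f\in\Gamma_0(X)$ has domain $C$, then $\{u\in B_X\mid f(u)\le f(0)+1\}$ is a generator. We call $\varphi\in\Gamma_0(X)$ *normalized* if $\varphi(0)=0$ and $\varphi\ge c\|\cdot\|^2$ for some $c>0$. Every positive multiple of $(f-f(0))^++\|\cdot\|^2$ is normalized and has domain $C$. For such a function $\varphi$, the set $\{\varphi\le1\}$ is a generator, and it contains $u/(1+\varphi(u))$ for each $u\in C$.

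Given generators $C_1$ and $D_1$, let $\|\cdot\|_C$ and $\|\cdot\|_D$ be the gauges of $C_1-C_1$ and $D_1-D_1$. They are complete norms on $E_C$ and $E_D$, because convex series of elements of a generator converge in that generator. Hence
$$\|e\|_E:=\inf\{\|u\|_C+\|v\|_D\mid e=u+v\}$$
is a complete norm on $E$. By the closed graph theorem, other choices of origin or generators give equivalent norms, so (3) depends only on $C$ and $D$.

Under (2), the set $C_1-D_1$ is absorbing in $E$. The Robinson–Ursescu theorem [18, section 1.3] then provides $\varrho\in(0,1]$ such that

$$\varrho B_E\subset C_1-D_1.\tag{6}$$

We also use a weaker form of (3): for $G=E_C$ and $G=E_D$, and for every $\eta>0$, there is $\kappa_\eta$ with

$$\|v\|_E\le\kappa_\eta\|v\|+\eta\|v\|_G\quad\text{for all }v\in G.\tag{7}$$

By normalizing in $G$, one sees that (7) holds exactly when every bounded sequence of $G$ that tends to $0$ in $X$ also tends to $0$ in $E$. Condition (3) implies (7). Indeed, every subsequence of such a sequence has a further subsequence that is Cauchy for $p$. By (3) it is Cauchy in $E$, and its limit must be $0$.

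Define two maps with values in $E_C^*\times E_D^*$ by
$$J\ell:=(\ell|_{E_C},\ell|_{E_D})\quad(\ell\in E^*),\qquad R(x_1^*,x_2^*):=(x_1^*|_{E_C},x_2^*|_{E_D})\quad(x_1^*,x_2^*\in X^*).$$
Both are weak\*-continuous. The map $J$ is an isometry onto the set of pairs $(a,b)$ with $a=b$ on $E_C\cap E_D$. By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals dominated by the respective seminorms. Thus (7) gives

$$J(B_{E^*})\subset\kappa_\eta R(B_{X^*}\times B_{X^*})+\eta B_{E_C^*\times E_D^*}.\tag{8}$$

An *operator range* in a Hilbert space $X$ is a linear subspace $G$ that admits a complete Hilbertian norm stronger than that of $X$ [10]. A continuous coercive convex function on $G$, extended by $+\infty$, belongs to $\Gamma_0(X)$, since its sublevel sets are weakly compact. In particular, $G$ is a domain.

We use the Brøndsted–Rockafellar theorem [5] in the following form. For $h\in\Gamma_0(X)$, the set $\operatorname{dom}\partial h$ is dense in $\operatorname{dom}h$, and $h$ is the supremum of the affine minorants given by its subgradients. We also need the next two results.

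**PROPOSITION 1** (see [9, 11]). *Let $K$ be a nonempty compact convex subset of a Banach space. A multifunction from $K$ to $K$ with closed graph and nonempty convex values has a fixed point.*

**PROPOSITION 2** (see [3], and also [14]). *There is a Lipschitz map $T:B_{\ell^2}\to B_{\ell^2}$ such that $\inf_q\|T(q)-q\|>0$.*

## 3. Main results

We first prove the sum rule and then its converse. Under (2), the problem of minimizing $f+g$ has multipliers in $E^*$, but these need not be continuous for the norm of $X$. The following lemma shows that, under (3), their discontinuous parts can be placed in a small compact set.

**LEMMA 3.** *Assume (3). Given $\delta>0$ and a finite set $\Omega\subset X$, there are a norm-compact convex set $K\subset\delta B_{E_C^*\times E_D^*}$ and a weak\*-compact convex set $W\subset X^*\times X^*$ such that*
$$J(B_{E^*})\subset R(W)+K$$
*and $|\langle x_1^*-x_2^*,w\rangle|\le\delta$ for all $(x_1^*,x_2^*)\in W$ and $w\in\Omega$.*

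*Proof.* By (3) and the Hahn–Banach theorem, we can write $J\ell=R\xi_\ell+k_\ell$ for $\ell\in B_{E^*}$, with $\{\xi_\ell\}$ bounded and $\{k_\ell\}$ relatively compact. These two properties persist if each $\xi_\ell$ is changed by an element of a fixed finite set and $k_\ell$ is changed accordingly. By (8), every $k_\ell$ lies in the norm closure of the range of $R$. A first such change therefore gives $\|k_\ell\|\le\delta/2$ for all $\ell$.

Define $\Theta(x_1^*,x_2^*):=(\langle x_1^*-x_2^*,w\rangle)_{w\in\Omega}$ and the convex set
$$A:=\{\Theta\xi\mid\|R\xi\|\le\delta/2\}\subset\mathbb R^\Omega.$$
We claim that $\Theta\xi_\ell\in\operatorname{cl}A$. Take $\alpha\in\mathbb R^\Omega$ and put $u:=\sum_w\alpha_ww$. By the bipolar theorem, the support function of $A$ at $\alpha$ equals $\frac\delta2(n_C(u)+n_D(u))$, where $n_C$ and $n_D$ are the gauges of the closures in $X$ of $B_{E_C}$ and $B_{E_D}$.

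Suppose that this value is finite, and write $\xi_\ell=(x_1^*,x_2^*)$. For $t>n_C(u)$, choose $u_j\to u$ in $X$ with $\|u_j\|_C\le t$. By (7), $(u_j)$ is Cauchy in $E$, so $u\in E$ and $u_j\to u$ in $E$. Hence $|\langle x_1^*,u\rangle-\ell(u)|\le\delta t/2$. Arguing in the same way with $x_2^*$, we get
$$\langle\alpha,\Theta\xi_\ell\rangle=\langle x_1^*-x_2^*,u\rangle\le\tfrac\delta2(n_C(u)+n_D(u)),$$
which proves the claim.

The bounded set $\{\Theta\xi_\ell\}$ therefore lies within distance $\delta$ of a finite subset of $A$. A second change gives $\|\Theta\xi_\ell\|_\infty\le\delta$ and $\|k_\ell\|\le\delta$. Take for $K$ the norm-closed convex hull of the $k_\ell$, and for $W$ the weak\*-closed convex hull of the $\xi_\ell$. □

The next lemma replaces reflexivity. Its proof adapts the iterative scheme of the Borwein–Preiss principle [4] to a whole family of functions.

**LEMMA 4.** *Let $\mathcal H$ be a family of bounded real functions on a nonempty set $S\subset X$, totally bounded for the uniform norm, and let $\gamma>0$. There is a convex $\gamma$-Lipschitz function $P_0\ge0$ on $X$, with $P_0(0)=0$, such that for each $h\in\mathcal H$ every minimizing sequence of $h+P_0$ on $S$ has a convergent subsequence.*

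*Proof.* Start with $Q_0:=\{0\}$. By total boundedness, we can choose inductively a polytope $Q_n\supset Q_{n-1}$ that contains, for each $h\in\mathcal H$, a $4^{-n}$-minimizer on $S$ of
$$h_n:=h+\gamma\sum_{1\le j<n}2^{-j}\operatorname{dist}(\cdot,Q_j).$$
Set $P_0:=\gamma\sum_{j\ge1}2^{-j}\operatorname{dist}(\cdot,Q_j)$. Since $h+P_0=h_n$ on $S\cap Q_n$, we have $\inf(h+P_0)\le\inf h_n+4^{-n}$. Every $4^{-n}$-minimizer $u$ of $h+P_0$ thus satisfies $\operatorname{dist}(u,Q_n)\le2^{1-n}/\gamma$. So minimizing sequences are totally bounded. □

**THEOREM 5.** *Let $X$ be a Banach space, and let $f,g\in\Gamma_0(X)$ have intersecting domains $C$ and $D$ satisfying (2) and (3). Then (1) holds at every $x\in C\cap D$.*

*Proof.* For a given $\varepsilon$, the union in (1) is contained in the weak\*-closed approximate subdifferential $\partial_{3\varepsilon}(f+g)(x)$. This gives the inclusion "$\supset$".

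For the converse, let $x^*\in\partial(f+g)(x)$. We may assume that $x=0$ and $f(0)=g(0)=0$. We may also assume that $x^*=0$, because replacing $f$ by $f-x^*$ changes $f(y)$ and $\langle y^*,y\rangle$ by at most $\|x^*\|\|y\|$. Thus $f+g\ge0$.

Fix $\varepsilon\in(0,1)$ and a finite set $\Omega\subset B_X$. It suffices to find $y\in B_\varepsilon(0)$ and $y^*\in\partial f(y)+\partial g(y)$ such that $|\langle y^*,w\rangle|\le\varepsilon$ for all $w\in\Omega\cup\{y\}$.

*Step 1. A compact family of problems.* Use the generators $C_1:=B_X\cap\{f\le1\}$ and $D_1:=B_X\cap\{g\le1\}$, and take $\varrho$ from (6). Put
$$m_0:=\sup_{C_1}|f|+\sup_{D_1}|g|+3,\qquad r:=2m_0/\varrho,\qquad\gamma:=\varepsilon/4.$$
The number $m_0$ is finite because $f$ and $g$ have continuous affine minorants. By lower semicontinuity, choose $\delta\in(0,\varepsilon/4]$ so small that

$$\|u\|\le2\delta/\gamma\ \Longrightarrow\ \|u\|\le\varepsilon,\quad f(u)\ge-\varepsilon/2,\quad g(u)\ge-\varepsilon/2.\tag{9}$$

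Apply Lemma 3 with $\delta/r$ and multiply the resulting sets by $r$. We obtain $K$ and $W$ satisfying the two bounds of that lemma with $\delta$, together with

$$J(rB_{E^*})\subset R(W)+K.\tag{10}$$

Apply Lemma 4 on $S:=C_1\cap D_1$ to the functions $f+g+\gamma\|\cdot\|+a-b$, where $(a,b)\in K$, and set $P:=\gamma\|\cdot\|+P_0$. For $k=(a,b)\in K$ define
$$\Phi_k(u,v):=f(u)+P(u)+a(u)+g(v)-b(v)\qquad(u\in C_1,\ v\in D_1),$$
$$h_k(e):=\inf\{\Phi_k(u,v)\mid u\in C_1,\ v\in D_1,\ u-v=e\}\qquad(e\in E).$$
The function $h_k$ is convex, and $|h_k|\le m_0$ on its domain $C_1-D_1$. By (6), $\partial h_k(0)$ is a nonempty convex subset of $rB_{E^*}$. Moreover, $|h_k-h_{k'}|\le2\|k-k'\|$ on $C_1-D_1$.

*Step 2. The fixed point.* Define
$$\Psi(k):=\{k'\in K\mid J\ell-k'\in R(W)\text{ for some }\ell\in\partial h_k(0)\}.$$
These sets are convex, and they are nonempty by (10). To see that the graph is closed, let $k_n\to k$ and $k_n'\to k'$, with $J\ell_n-k_n'=R\xi_n$, $\ell_n\in\partial h_{k_n}(0)$, and $\xi_n\in W$. A weak\* cluster point $(\ell,\xi)$ of $(\ell_n,\xi_n)$ satisfies $\ell\in\partial h_k(0)$, $\xi\in W$, and $J\ell-k'=R\xi$.

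Proposition 1 now provides $k=(a,b)\in K$, $\ell\in\partial h_k(0)$, and $(x_1^*,x_2^*)\in W$ such that

$$\ell=x_1^*+a\ \text{ on }E_C,\qquad\ell=x_2^*+b\ \text{ on }E_D.\tag{11}$$

*Step 3. The common point.* By (11), $a-b=x_2^*-x_1^*$ on $S$. Hence $u\mapsto\Phi_k(u,u)$ is lsc on the closed set $S$. By the choice of $P_0$, it attains its minimum at some $y$. Comparison with $u=0$ gives
$$f(y)+g(y)+\gamma\|y\|\le2\delta.$$
Together with $f+g\ge0$ and (9), this shows that $y\in B_\varepsilon(0)$.

Since $\ell\in\partial h_k(0)$, the pair $(y,y)$ minimizes over $C_1\times D_1$ the function
$$\Phi_k(u,v)-\ell(u-v)=(f+P-x_1^*)(u)+(g+x_2^*)(v).$$
So $y$ minimizes $f+P-x_1^*$ on $C_1$ and $g+x_2^*$ on $D_1$. The numbers $\|y\|$, $f(y)$, and $g(y)$ are less than $1$. Hence every segment from $y$ to a point of $C$ begins in $C_1$, and likewise for $D$. By convexity, both minima are global.

As $P$ is $2\gamma$-Lipschitz, there is $p^*\in2\gamma B_{X^*}$ with $x_1^*-p^*\in\partial f(y)$. We also have $-x_2^*\in\partial g(y)$. Put $y^*:=x_1^*-x_2^*-p^*$. Then $|\langle y^*,w\rangle|\le\delta+2\gamma\le\varepsilon$ for $w\in\Omega$, and
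$$|\langle y^*,y\rangle|\le|a(y)-b(y)|+2\gamma\le2\delta+2\gamma\le\varepsilon.\qquad\square$$

The converse requires functions with prescribed domains and few subgradients. The next lemma modifies a function without changing its domain. For $\lambda\in\ell^1_+$ we write $|\lambda|:=\sum_j\lambda_j$.

**LEMMA 6.** *Let $h\in\Gamma_0(X)$ and $b\ge0$, and let $(d_j)$ be a bounded, finite or infinite, sequence in $\{h\le b\}$. Let $\Lambda\ni0$ be a compact convex subset of $\{\lambda\in\ell^1_+\mid|\lambda|\le1/2\}$, and let $\chi:\Lambda\to\mathbb R$ be continuous and convex with $\chi(0)=0$. Then*
$$\tilde h(x):=\inf\Big\{(1-|\lambda|)h(z)+\chi(\lambda)\ \Big|\ \lambda\in\Lambda,\ x=(1-|\lambda|)z+\sum_j\lambda_jd_j\Big\}$$
*defines a function in $\Gamma_0(X)$, the infimum is attained, and*
$$h-b\max_\Lambda|\lambda|+\min_\Lambda\chi\le\tilde h\le h.$$

*Proof.* After eliminating $z$, the expression to be minimized is $\chi(\lambda)$ plus the perspective of $h$ composed with an affine map. It is therefore jointly convex and lsc in $(x,\lambda)$. So $\tilde h$ is convex, and compactness of $\Lambda$ gives attainment and lower semicontinuity. The upper bound comes from $\lambda=0$. The lower bound comes from $h(x)\le(1-|\lambda|)h(z)+b|\lambda|$. □

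The second tool converts Proposition 2 into a property of a convex function.

**LEMMA 7.** *There are $c>0$ and a convex function $H:\ell^2\times B_{\ell^2}\to\mathbb R$, $4$-Lipschitz in its first variable, such that $|H(u,q)|\le3+4\|u\|$ and the following holds. For every $q\in B_{\ell^2}$ there is $r\in2B_{\ell^2}$ with*
$$q+r\in B_{\ell^2}\qquad\text{and}\qquad H(r,q+r)\le H(0,q)-c.$$

*Proof.* Take $T$ from Proposition 2 and put $F(q):=T(q)-q$. Then $F$ is Lipschitz, with constant $l>0$, say, and $0<d\le\|F\|\le2$ for some $d$. Define
$$H(u,q):=\sup_{w\in B_{\ell^2}}\{2\langle w,q-u\rangle-\|w\|^2-\langle F(w),u\rangle\}.$$
Convexity, the Lipschitz property, and the bound are immediate, and $H(0,q)=\|q\|^2$. Let $s:=\min\{1,2/l^2\}$ and $r:=sF(q)$. Then $q+r=(1-s)q+sT(q)\in B_{\ell^2}$, and
$$
\begin{aligned}
H(r,q+r)-\|q\|^2&=\sup_w\{-\|w-q\|^2-s\langle F(w),F(q)\rangle\}\\
&\le\sup_{t\ge0}\{-t^2+slt\|F(q)\|\}-s\|F(q)\|^2\le-sd^2/2.\qquad\square
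\end{aligned}
$$

**THEOREM 8.** *Let $C$ and $D$ be intersecting domains in a Banach space $X$. Assume one of the following:*

(i) *$C\cap D$ is σ-compact;*

(ii) *$C=D$;*

(iii) *$X$ is a Hilbert space, and each of $C$ and $D$ is an operator range or has closed affine hull.*

*Then the following statements are equivalent:*

(a) *Conditions (2) and (3) hold.*

(b) *Formula (1) holds on $C\cap D$ for all $f,g\in\Gamma_0(X)$ with $\operatorname{dom}f=C$ and $\operatorname{dom}g=D$.*

(c) *Every such pair $f,g$ has a common point.*

*In case (i), they are also equivalent to the conjunction of (2) and (7).*

*Proof.* Theorem 5 gives (a) ⇒ (b). The implication (b) ⇒ (c) holds because $\operatorname{dom}\partial(f+g)\neq\emptyset$. It remains to prove (c) ⇒ (a). Step 1 derives (2) in all cases. Steps 2–4 treat (i), including the last assertion, Step 5 treats (ii), and Steps 6 and 7 treat (iii).

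Let $\varphi$ and $\psi$ be normalized functions with domains $C$ and $D$, and put $C_1:=\{\varphi\le1\}$ and $D_1:=\{\psi\le1\}$.

*Step 1. Necessity of (2).* The convex cone $\mathbb R_+(C-D)$ is a subspace as soon as it contains $D$ and $-C$. If (2) fails, we may therefore assume by symmetry that some $d\in D$ lies outside it. Lemma 6 gives a function with domain $D$,
$$g(x):=\min\{(1-\lambda)\psi(z)-\sqrt\lambda\mid x=(1-\lambda)z+\lambda d,\ 0\le\lambda\le1/2\}.$$
Let $x\in C\cap D$. In any representation of $x$ with $z\in D$, we have $\lambda d=x-(1-\lambda)z\in C-D$, which forces $\lambda=0$. Hence $g(x)=\psi(x)$, and
$$g(x+\lambda(d-x))\le(1-\lambda)g(x)-\sqrt\lambda\qquad(0\le\lambda\le1/2).$$
It follows that $\partial g(x)=\emptyset$, so (c) fails. From now on we assume (2).

*Step 2. In case (i), (7) implies (3).* Every closed bounded convex subset of $C\cap D$ is compact. Indeed, by Baire's theorem it has a point with a compact relative neighborhood, and this neighborhood contains a homothetic copy of the set.

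Give $Z:=E_C\cap E_D$ the norm $\|\cdot\|_C+\|\cdot\|_D$. We check that its embedding in $X$ is compact. Let $z=u-u'=v-v'$ with $u,u'\in C_1$ and $v,v'\in D_1$, and put $t:=\varrho/2$. By (6), $t(v'-u')=u''-v''$ with $u''\in C_1$ and $v''\in D_1$. The points
$$tu+u''=tv+v''\qquad\text{and}\qquad tu'+u''=tv'+v''$$
belong to the compact set $2(C_1\cap D_1)$, and their difference is $tz$, as required.

The map $\Sigma(a,b):=(a-b)|_Z$ sends $E_C^*\times E_D^*$ onto $Z^*$, and its kernel is $J(E^*)$. By the Bartle–Graves theorem [13, Proposition 7.2], it has a continuous right inverse $\sigma$ with $\|\sigma(\Sigma k)\|\le2\|k\|$.

Given $\ell\in B_{E^*}$, use (8) to write $J\ell=R\xi+k$ with $\|\xi\|\le\kappa_{1/6}$ and $\|k\|\le1/6$. The restriction map $X^*\to Z^*$ is compact, so $\Sigma k=-\Sigma R\xi$ lies in a compact set independent of $\ell$. Thus $k':=\sigma(\Sigma k)$ lies in a fixed compact set $K_0$. Moreover, $k-k'=J\ell'$ with $\|\ell'\|\le1/2$. Evaluating $J\ell=R\xi+k'+J\ell'$ at $v\in E_C$ and taking the supremum over $\ell$, we get
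$$\|v\|_E\le\kappa_{1/6}\|v\|+\sup_{(a,b)\in K_0}|a(v)|+\tfrac12\|v\|_E.$$
This is (3) for $E_C$. The argument for $E_D$ is the same.

*Step 3. In case (i), reduction to a density statement.* Suppose that (7) fails, say for $E_D$. We shall contradict (c). There are $d_n^\pm\in D_1$ such that $d_n^+-d_n^-$ tends to $0$ in $X$ but stays away from $0$ in $E$. By (6), $\varrho d_n^-=u_n-v_n$ with $u_n\in C_1$ and $v_n\in D_1$. Put $s_n^\pm:=(\varrho d_n^\pm+v_n)/2\in D_1$.

Since $s_n^-=u_n/2\in C_1\cap D_1$, we may assume that both sequences $(s_n^\pm)$ converge in $X$ to a point $s\in C\cap D$. One of them does not converge to $s$ in $E$. As $s$ is its only possible cluster point in $E$, it has a subsequence that is uniformly separated in $E$.

Move the origin to $s$, choose $\varphi$ and $\psi$ anew, and rescale $\psi$. We obtain $c>0$ and points $d_n$, $n\ge1$, with

$$d_n\in D_1,\qquad\|d_n\|\to0,\qquad\|d_n-d_j\|_E\ge3c\quad(n\ne j).\tag{12}$$

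On pairs in $\Gamma_0(X)$ with domains $C$ and $D$, consider the distance
$$\max\Big\{\sup_C\frac{|f-f'|}{1+\varphi},\ \sup_D\frac{|g-g'|}{1+\psi}\Big\}.$$
Let $\mathcal X$ be the open ball of radius $1/2$ about $(\varphi,\psi)$. On the corresponding closed ball,
$$(\varphi-1)/2\le f\le(3\varphi+1)/2,\qquad(\psi-1)/2\le g\le(3\psi+1)/2.$$
This closed ball is complete: Cauchy sequences converge uniformly on the sublevel sets of $\varphi$ and $\psi$, so the lower bounds make the limits lsc. Hence $\mathcal X$ is a Baire space.

For $m\in\mathbb N$ define, in terms of Fenchel conjugates,
$$\Delta_m(f,g):=\inf_{x_1^*,x_2^*\in mB_{X^*}}\{f^*(x_1^*)+g^*(x_2^*)-(f+g)^*(x_1^*+x_2^*)\}.$$
Since $\varphi$ and $\psi$ grow at least quadratically, the suprema defining the three conjugates can be restricted, respectively, to
$$\{\varphi\le r\},\qquad\{\psi\le r\},\qquad S:=\{\varphi+\psi\le r\},$$
where $r$ depends on $m$ but not on $(f,g)\in\mathcal X$. Therefore $\Delta_m$ is continuous on $\mathcal X$. Note that $S$ is compact.

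If $f$ and $g$ have a common point, then $\Delta_m(f,g)=0$ for large $m$. By Baire's theorem, it suffices to show that each open set $\{\Delta_m>0\}$ is dense in $\mathcal X$.

*Step 4. Proof of the density.* Fix $m$, a pair $(f,g)\in\mathcal X$, and $\delta\in(0,1/4)$ so small that all pairs within distance $4\delta$ of $(f,g)$ belong to $\mathcal X$. Put $d_0:=0$ and, for $n\ge0$,
$$g_n(x):=\min\{(1-\lambda)g(z)-\delta\sqrt\lambda\mid x=(1-\lambda)z+qd_n,\ 0\le q\le\lambda\le\delta\}.$$
Lemma 6, applied with the points $d_n$ and $0$, gives $g_n\in\Gamma_0(X)$ and $g-3\delta\le g_n\le g$. We first show that

$$\limsup_{n\to\infty}\ \sup_{\|x^*\|\le2m}\{(f+g_n)^*(x^*)-(f+g_0)^*(x^*)\}\le0.\tag{13}$$

Given $x_n^*\in2mB_{X^*}$, let $y_n\in S$ attain $(f+g_n)^*(x_n^*)$, and let $(\lambda_n,q_n,z_n)$ attain $g_n(y_n)$. Every subsequence has a further subsequence along which $y_n\to y$ and $\lambda_n\to\lambda$, so that $z_n\to y/(1-\lambda)$. Along it, lower semicontinuity gives
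$$(f+g_n)^*(x_n^*)\le\langle x_n^*,y\rangle-(f+g_0)(y)+o(1)\le(f+g_0)^*(x_n^*)+o(1).$$
This proves (13).

Next put $\beta:=2+2m\max_S\|\cdot\|$, and choose $\tau\in(0,\delta/5]$ with $4\tau\beta<\delta\sqrt\tau$. Let $\|x^*\|\le2m$, let $x\in S$ minimize $f+g_0-x^*$, and let $(\lambda,z)$ attain $g_0(x)$. We claim that $\lambda\ge\tau$. Otherwise, represent $(1-4\tau)x$ with the same $z$ and with $\lambda':=\lambda+4\tau(1-\lambda)\in[4\tau,\delta]$. Convexity of $f$ then gives
$$(f+g_0-x^*)((1-4\tau)x)-(f+g_0-x^*)(x)\le4\tau\beta-\delta(\sqrt{\lambda'}-\sqrt\lambda)<0,$$
a contradiction. We may thus take $q=\tau$, and obtain

$$g_n(x+\tau d_n)\le g_0(x)\quad\text{for all }n.\tag{14}$$

The restrictions of the elements of $2mB_{X^*}$ to $S$ form a totally bounded set for the uniform norm. We can therefore select finitely many of these minimizers, $x_1,\dots,x_N$, so that

$$\max_i\{\langle x^*,x_i\rangle-(f+g_0)(x_i)\}\ge(f+g_0)^*(x^*)-\delta\tau c/2\qquad(\|x^*\|\le2m).\tag{15}$$

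Let $Q:=\operatorname{co}\{0,x_1,\dots,x_N\}$ and $Y:=\operatorname{span}Q$. Since $(d_n)$ is bounded in $E$ and $Y$ is finite-dimensional, (12) implies $\operatorname{dist}_E(d_n,Y)\ge c$ for large $n$. Define
$$\alpha(x):=\inf\{t\ge0\mid x\in Q+tC_1\},$$
$$\alpha_n(x):=\inf\{t\ge0\mid x\in Q+\tau d_n+t(D_1-[0,1]d_n)\}.$$
These functions are convex and lsc, with $0\le\alpha\le1+\varphi$ and $0\le\alpha_n\le1+\psi$. They vanish at the points $x_i$ and $x_i+\tau d_n$, respectively. For large $n$ and all $x\in C\cap D$,
$$\alpha(x)+\alpha_n(x)\ge\operatorname{dist}_E(x,Y)+\operatorname{dist}_E(x-\tau d_n,Y)\ge\tau c.$$

The pair $F:=f+\delta\alpha$, $G_n:=g_n+\delta\alpha_n$ lies within $4\delta$ of $(f,g)$. Let $x_1^*,x_2^*\in mB_{X^*}$ and $x^*:=x_1^*+x_2^*$. Testing the conjugates at $x_i$ and $x_i+\tau d_n$, and using (14) and (15), we get
$$F^*(x_1^*)+G_n^*(x_2^*)\ge(f+g_0)^*(x^*)-\delta\tau c/2-m\|d_n\|.$$
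On the other hand,
$$(F+G_n)^*(x^*)\le(f+g_n)^*(x^*)-\delta\tau c.$$
By (13), $\Delta_m(F,G_n)>0$ for large $n$. This completes case (i).

*Step 5. Case (ii).* If $E$ is closed in $X$, then (3) holds with $p=0$. Suppose that it is not closed. By the closed range theorem, there is $\ell\in\frac12B_{E^*}$ that is a norm limit of restrictions of elements of $X^*$ but is not such a restriction. Then $\ell$ is continuous for the norm of $X$ on each bounded subset of $E$, but not on $E$. So there are $d_j\in D_1$ with

$$\ell(d_{2n}-d_{2n-1})>n\|d_{2n}-d_{2n-1}\|\qquad(n\ge1).\tag{16}$$

Apply Lemma 6 to $\psi$ with
$$\Lambda:=\prod_j[0,4^{-j}],\qquad\chi(\lambda):=\sum_j\chi_j(\lambda_j),\qquad\chi_j(t):=-\sqrt{t(4^{-j}-t)}.$$
We obtain $g\in\Gamma_0(X)$ with $\psi-1\le g\le\psi$. Let $f:=g+\ell$ on $D$ and $f:=+\infty$ elsewhere. Since $|\ell|\le(1+\psi)/2$ on $D$, each sublevel set of $f$ lies in a sublevel set of $\psi$, on which $\ell$ is continuous. Hence $f\in\Gamma_0(X)$.

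Fix $x\in D$ and a pair $(\lambda,z)$ attaining $g(x)$. Suppose that $\mu\in E^*$ and that $x$ minimizes $g-\mu$ on $D$. Then $\lambda$ minimizes over $\Lambda$ the function
$$\nu\mapsto(1-|\nu|)(\psi(z)-\mu(z))+\sum_j\big(\chi_j(\nu_j)-\nu_j\mu(d_j)\big).$$
Each $\chi_j$ has infinite slope at both endpoints. Thus $0<\lambda_j<4^{-j}$ and $\chi_j'(\lambda_j)=\psi(z)+\mu(d_j-z)$. In particular, the numbers $\mu(d_i-d_j)$ do not depend on $\mu$.

If $x_1^*\in\partial f(x)$ and $x_2^*\in\partial g(x)$, this applies to $\mu=x_1^*-\ell$ and to $\mu=x_2^*$. Then $\ell=x_1^*-x_2^*$ on all the differences $d_i-d_j$, contrary to (16). So (c) fails.

*Step 6. Case (iii): construction of $f$.* Suppose that (3) fails, say for $E_D$. Then $E_D$ is not closed, so $D=E_D$ is an operator range. We take $\|\cdot\|_C$ and $\|\cdot\|_D$ Hilbertian and not smaller than $\|\cdot\|$.

We first find $f\in\Gamma_0(X)$ with domain $C$, and closed subspaces $M_1\subset M_2\subset\cdots$ of $X$ contained in $E_C$, such that

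$$\operatorname{dom}\partial f\subset\bigcup_kM_k.\tag{17}$$

If $E_C$ is closed, take $f:=\varphi$ and $M_k:=E_C$. Otherwise $C$ is an operator range. Let $A$ be the positive injective operator on $C$ with $\langle Av,v\rangle_C=\|v\|^2$, and let $\Pi_k$ be its spectral projection for $(0,16^{-k}]$, $k\ge0$. The two norms are equivalent on $M_k:=\ker\Pi_k$, so $M_k$ is closed in $X$. Let $f$ be the equivalent norm
$$f(x):=\sum_{k\ge0}2^{-k}\|\Pi_kx\|_C$$
on $C$, extended by $+\infty$. If $x^*\in\partial f(x)$, then
$$\langle x^*,\Pi_kx\rangle\ge f(x)-f(x-\Pi_kx)\ge2^{-k}\|\Pi_kx\|_C\ge2^k\|\Pi_kx\|.$$
Hence $\Pi_kx=0$ once $2^k>\|x^*\|$, which proves (17).

We claim that for every $k$ and $\theta>0$ there are bounded linear operators $V:\ell^2\to D$ and $L:D\to\ell^2$ with

$$LV=I,\qquad\|L\|\le1,\qquad L=0\text{ on }D\cap M_k,\qquad\|Vr\|\le\theta\|r\|\quad(r\in\ell^2).\tag{18}$$

Operator norms refer to $\|\cdot\|_D$, whereas $\|Vr\|$ is the norm in $X$.

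Let $P$ be the orthogonal projection of $D$ onto the orthogonal complement of $D\cap M_k$. Choose $c_k$ with $\|\cdot\|_C\le c_k\|\cdot\|$ on $M_k$. For $v\in D$,
$$\|v\|_E\le\|Pv\|_D+c_k\|v-Pv\|\le(1+c_k)\|Pv\|_D+c_k\|v\|.$$
Let $U$ be the self-adjoint operator on $D$ with $\langle Uv,v\rangle_D=\|Pv\|_D^2-\theta^{-2}\|v\|^2$, and let $U^+$ be its positive part. Then
$$\|Pv\|_D\le\theta^{-1}\|v\|+\|(U^+)^{1/2}v\|_D.$$
Since (3) fails, $U^+$ is not compact. The spectral theorem gives $\eta>0$ and a closed separable infinite-dimensional subspace $N$ of $D$ on which
$$\|Pv\|_D^2\ge\theta^{-2}\|v\|^2+\eta\|v\|_D^2.$$
Choose a bounded $V:\ell^2\to N$ such that $PV$ is an isometry, and set $L:=(PV)^*$. This proves (18).

*Step 7. Case (iii): construction of $g$.* Take $H$ and $c$ from Lemma 7, and start with $g_0:=\|\cdot\|_D$. At stage $k\ge1$, make the following choices in order.

- Choose $0<\rho_k\le2^{-k}/10$ with $\rho_k\le2^{j-k}c\rho_j\tau_j/(40j)$ for all $1\le j<k$.
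- Take $V_k$ and $L_k$ from (18) with $\theta=\rho_k/k$.
- Choose $\tau_k\in(0,1]$ with $\tau_k\|V_k\|\le\rho_k$.

Then define, for $x\in D$,
$$g_k(x):=\inf_{q\in B_{\ell^2}}\big\{g_{k-1}(x-\tau_kV_kq)+\rho_k\tau_kH(L_kx/\tau_k,q)\big\}.$$
By induction, $g_k$ is convex and Lipschitz on $D$ with constant $1+4\sum_{j\le k}\rho_j\le2$, and
$$|g_k-g_{k-1}|\le5\rho_k(1+\|\cdot\|_D).$$
So $(g_k)$ converges to a convex Lipschitz function $g\ge(\|\cdot\|_D-1)/2$ on $D$. Extended by $+\infty$, it belongs to $\Gamma_0(X)$. Moreover,

$$|g-g_k|\le\frac{c\rho_k\tau_k}{8k}(1+\|\cdot\|_D).\tag{19}$$

Let $x\in D\cap\bigcup_jM_j$. For all large $k$ we have $x\in M_k$ and $\|x\|_D\le k-2$; in particular, $L_kx=0$. Choose $q$ that attains $g_k(x)$ up to $c\rho_k\tau_k/2$. Take $r$ from Lemma 7 for this $q$, and put $x':=x+\tau_kV_kr$.

We have $L_kx'=\tau_kr$. Using $q+r$ in the definition of $g_k(x')$ leaves the argument of $g_{k-1}$ unchanged, so Lemma 7 gives
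$$g_k(x')\le g_k(x)-c\rho_k\tau_k/2.$$
Since $\|x'\|_D\le k-1$, relations (18) and (19) yield
$$g(x')\le g(x)-c\rho_k\tau_k/4,\qquad\|x'-x\|\le2\rho_k\tau_k/k.$$
Any $x^*\in\partial g(x)$ would thus satisfy $\|x^*\|\ge ck/8$ for all large $k$. Hence $\partial g(x)=\emptyset$. By (17), $f$ and $g$ have no common point. □

*Remark 1.* In case (i), if (2) holds and (3) fails, Steps 2–4 show more: the pairs without common points form a residual subset of the space $\mathcal X$.

## 4. Consequences and related results

Theorem 5 gives a Brøndsted–Rockafellar theorem for two functions at once.

**COROLLARY 9.** *Under the hypotheses of Theorem 5, the common points of $f$ and $g$ are dense in $C\cap D$, and for every $u\in X$,*
$$(f+g)(u)=\sup\{(f+g)(y)+\langle y^*,u-y\rangle\mid y\in X,\ y^*\in\partial f(y)+\partial g(y)\}.$$

*Proof.* By [5], both assertions hold with $\partial(f+g)$ in place of $\partial f+\partial g$. Given $x^*\in\partial(f+g)(x)$, formula (1) provides $y\in B_\varepsilon(x)$ and $y^*\in\partial f(y)+\partial g(y)$ with $|\langle y^*,y-x\rangle|\le\varepsilon$ and $|\langle y^*-x^*,u-x\rangle|\le\varepsilon$. The affine minorants defined by $(x,x^*)$ and $(y,y^*)$ differ at $u$ by at most $4\varepsilon$. □

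In two important situations there is nothing between the exact rule and its complete failure.

**COROLLARY 10.** *Let $C$ and $D$ be intersecting domains in a Banach space, and suppose that $C$ is σ-compact or that $C=D$. Then exactly one of the following holds:*

(a) *$\mathbb R_+(C-D)$ is a closed subspace, and (4) holds for all $f,g\in\Gamma_0(X)$ with domains $C$ and $D$.*

(b) *There are $f,g\in\Gamma_0(X)$ with domains $C$ and $D$ such that $\partial f(x)+\partial g(x)=\emptyset$ for every $x\in X$.*

*Proof.* The alternatives exclude each other, since $\operatorname{dom}\partial(f+g)\ne\emptyset$. If (b) fails, Theorem 8 gives (2) and (3), hence also (7). By [2], it remains to show that $E$ is closed. When $C=D$, this follows from (7) with small $\eta$.

Let $C$ be σ-compact. Then its generators are compact, and (7) makes the embedding $E_C\to E$ compact. The map $(u,v)\mapsto v$ from $E_C\times E_D$ to $E$ is therefore a compact perturbation of the surjection $(u,v)\mapsto u+v$. Its range $E_D$ is thus closed and of finite codimension in $E$. In particular, $\|\cdot\|_D$ and $\|\cdot\|_E$ are equivalent on $E_D$. Now (7) with small $\eta$ shows that $E_D$ is closed in $X$, and hence so is $E$. □

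When $C=D$, adding to each function the indicator of the other's domain, as in (5), changes nothing. Corollary 10 then shows that, unless $\operatorname{aff}D$ is closed, the finite-dimensional sections in (5) cannot in general be replaced by passing to nearby common points.

We finish with an example showing that the compact term in (3) produces new cases, and that (7) cannot replace (3) in case (iii) of Theorem 8.

*Example 1.* Let $Y\ne\{0\}$ be a separable Hilbert space, and let $L^2$, $H^1$, and $H^2$ denote the usual spaces of $Y$-valued functions on $(0,1)$. Put
$$X:=L^2\times L^2,\qquad C:=\{(w,w')\mid w\in H^1\},\qquad D:=H^2\times L^2.$$
Then $C$ is a closed subspace, $D$ is a nonclosed operator range, and $E=H^1\times L^2$ is not closed. So neither the Attouch–Brézis condition nor the hypothesis of [7, Theorem 15] is satisfied. Condition (2) holds, and (3) holds on $E_C$ with $p=0$. Condition (7) holds by interpolation.

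No rule using $\partial g$ at the reference point can be valid here. Indeed, take $\zeta\in L^2\setminus H^1$ and define on $D$
$$g(w,v):=\|w\|_{H^2}^2+\|v\|_{L^2}^2+\langle\zeta,w'-v\rangle_{L^2}.$$
Then $0\in\partial(\delta_C+g)(0)$. But $\partial g(0)=\emptyset$, since $w\mapsto\langle\zeta,w'\rangle_{L^2}$ is not continuous for the $L^2$ norm.

Suppose that $Y=\mathbb R^N$. By Rellich's theorem, $(w,v)\mapsto\|w\|_{H^1}$ is a compact seminorm on $D$, so (3) holds. Thus (1) is valid for $f=\delta_C$ and every $g\in\Gamma_0(X)$ with domain $D$. By Corollary 9, every such $g$ has a subgradient at $(w,w')$ for all $w$ in a dense subset of $H^1$.

Suppose instead that $Y=\ell^2$, with orthonormal basis $(e_n)$. For fixed $k$, the vectors $(k^{-1}\sin(k\pi t)e_n,0)$ tend weakly to $0$ in $D$ as $n\to\infty$, so every compact seminorm tends to $0$ along them. Their norms are at least $1$ in $H^1\times L^2$ and at most $1/k$ in $X$. Since $k$ is arbitrary, (3) fails. Steps 6 and 7 in the proof of Theorem 8 then give a function $g\in\Gamma_0(X)$ with domain $H^2\times L^2$ that has no subgradient at any point of the form $(w,w')$.

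## REFERENCES

[1] H. Attouch, J.-B. Baillon, and M. Théra, *Variational sum of monotone operators*, J. Convex Anal., 1 (1994), pp. 1–29.

[2] H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[3] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., 88 (1983), pp. 439–445.

[4] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[5] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[6] R. Correa, A. Hantoute, and M. A. López, *Towards supremum-sum subdifferential calculus free of qualification conditions*, SIAM J. Optim., 26 (2016), pp. 2219–2234.

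[7] R. Correa, A. Hantoute, and M. A. López, *Weaker conditions for subdifferential calculus of convex functions*, J. Funct. Anal., 271 (2016), pp. 1177–1212.

[8] E. Ernst and M. Théra, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program., 117 (2009), pp. 149–161.

[9] K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Natl. Acad. Sci. USA, 38 (1952), pp. 121–126.

[10] P. A. Fillmore and J. P. Williams, *On operator ranges*, Adv. Math., 7 (1971), pp. 254–281.

[11] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc., 3 (1952), pp. 170–174.

[12] J.-B. Hiriart-Urruty and R. R. Phelps, *Subdifferential calculus using ε-subdifferentials*, J. Funct. Anal., 118 (1993), pp. 154–166.

[13] E. Michael, *Continuous selections. I*, Ann. of Math. (2), 63 (1956), pp. 361–382.

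[14] B. Nowak, *On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary*, Bull. Acad. Polon. Sci. Sér. Sci. Math., 27 (1979), pp. 861–864.

[15] J.-P. Penot, *Subdifferential calculus without qualification assumptions*, J. Convex Anal., 3 (1996), pp. 207–219.

[16] M. S. Scott, *Bilateral facial reduction: Qualification-free subdifferential calculus and exact duality*, preprint, arXiv:2510.12244, 2025.

[17] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., 35 (1997), pp. 1434–1444.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
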